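\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage{times}
\usepackage{url}
\usepackage[a4paper, total={6in, 8in}]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{example}[definition]{Example}

\newcommand{\problembox}[4]{%
  \begin{tcolorbox}[arc=0.1mm,title={#1},colback=white]
  \noindent\textbf{Instance:} #2

  \noindent\textbf{Parameters:} #3

  \noindent\textbf{Question:} #4
  \end{tcolorbox}}

\newcommand{\Ordo}{\mathcal{O}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\FPE}{\mathbf{FPE}}
\newcommand{\XE}{\mathbf{XE}}
\newcommand{\poly}{\|I\|^{\Ordo(1)}}
\newcommand{\rel}[1]{\mathsf{#1}}

\title[Breaking the $2^n$ Barrier for Bounded Overlap]{Breaking the $2^n$ Barrier for Allen's Interval Algebra with Bounded Overlap}
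\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
\textsc{Allen's interval algebra} is a standard formalism for qualitative reasoning about time, and no single-exponential algorithm is known for its consistency problem. Eriksson and Lagerkvist proved that $(2nk)^{2k}\cdot 2^n$ time suffices if we ask for a solution in which each of the $n$ intervals overlaps fewer than $k$ others. We give a deterministic algorithm which decides the same problem in $n^{2k}\cdot 2^{(1-1/k)n}$ time (both bounds omit factors polynomial in the input size). The base of the exponential is thus smaller than $2$ for every fixed $k$. In particular, the case $k=1$ is tractable, and the NP-hard cases $k=2$ and $k=3$ take $\Ordo(1.42^n)$ and $\Ordo(1.59^n)$ time. This result is unconditional and its proof is self-contained. We then relax the restriction by counting equal intervals only once. Using the recently announced subexponential algorithm for sparse Boolean constraint satisfaction as a black box, we solve the relaxed problem in $f(k)\cdot 2^{n+o(n)}$ time, which places it in the class $\FPE$.
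\end{abstract}

\maketitle

\section{Introduction}

In {\em qualitative reasoning} we are told how some unknown objects may be related to each other, without any numerical data, and have to decide whether the description can be realized. The best-known temporal formalism of this kind is \textsc{Allen's interval algebra}~\cite{allen}, where the objects are time intervals and a constraint may, e.g., state that one interval either meets or contains another. Its uses range from planning to molecular biology~\cite{golumbic}; see Dylla et al.~\cite{dylla} for a survey of this and related calculi. The consistency problem is NP-hard, and the published algorithms are far slower than those for comparable problems over finite domains. For $n$ intervals, Eriksson \& Lagerkvist obtained the bound $(1.0615n)^n$~\cite{el21} and later $(cn/\log n)^n$ for a constant $c$~\cite{el23}. Recently, Lagerkvist et al.~\cite{lge26} reached $4^n$ for the fragment which only distinguishes between preceding, following, and intersecting. (In this section we suppress factors polynomial in the input size.)

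To get single-exponential running times without restricting the relations, Eriksson \& Lagerkvist~\cite{el22} proposed to complement $n$ with a second, small parameter $k$. They defined $\FPE$ as the class of problems solvable in $f(k)\cdot 2^{\Ordo(n)}$ time, and $\XE$ as the class of problems solvable in $f(k)^n$ time. Their main example of an $\FPE$ problem is $k$-CSP$(\A)$, where we look for a solution in which every interval overlaps fewer than $k$ others. They solve it in
\[(2nk)^{2k}\cdot 2^n\]
time, and to our knowledge this bound has not been improved since. The algorithm sweeps the line from left to right, and the factor $2^n$ is the price of remembering which intervals have already ended.

Is this price necessary? There are reasons to suspect so: the constraints may be dense, and the $n$ intervals can be arranged in at least $n!$ ways even if no overlaps are allowed at all. Nor is the question settled by the recently announced refutations of the {\em exponential-time hypothesis} (ETH)~\cite{anthropic,openai}. They save a factor of about $\sqrt{\log n}$ in the exponent, while it takes $\Theta(n\log n)$ bits to write down an arrangement. Koana et al.~\cite{kkn} overcome the same difficulty for \textsc{Hamiltonicity}, but we will see that $2$-CSP$(\A)$ can in addition prescribe where on a Hamiltonian path each vertex may occur, which their result does not cover.

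We make two contributions. First, and most importantly, we prove in Section~\ref{sec:main} that $k$-CSP$(\A)$ can be decided deterministically in
\[n^{2k}\cdot 2^{(1-1/k)n}\]
time (Theorem~\ref{thm:main}). This lowers both factors of the earlier bound, and the gain is exponential for every fixed $k$; see Table~\ref{tab:bases}. The proof uses the digraph which records when one interval is forbidden to lie strictly after another. Its strongly connected components can be solved separately, and within a component a directed path cannot move backwards in time without covering everything that it passes. Since one interval accounts for at most $k$ variables, a graph search from the last interval moves through the solution slowly. It therefore reveals, in advance, a $1/k$ fraction of the intervals ahead of the sweep, and a reversed search from the first interval does the same for the intervals behind it. In contrast to the algorithm in~\cite{el22}, ours does not count solutions.

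\begin{table}[h]
\caption{The base of the exponential for $k$-CSP$(\A)$, rounded upwards.}
\label{tab:bases}
\centering
\begin{tabular}{l|cccccc}
$k$ & 1 & 2 & 3 & 4 & 5 & 10\\ \hline
Eriksson \& Lagerkvist~\cite{el22} & 2 & 2 & 2 & 2 & 2 & 2\\
Theorem~\ref{thm:main} & 1 & 1.415 & 1.588 & 1.682 & 1.742 & 1.867
\end{tabular}
\end{table}

Second, equal intervals overlap, so $k$-CSP$(\A)$ lets at most $k$ variables share an interval. Eriksson \& Lagerkvist suggest that this may be the reason why the problem is in $\FPE$, and ask whether it reflects a general difference between $\FPE$ and $\XE$. In Section~\ref{sec:equality} we count equal intervals only once, so that any number of variables may coincide, and still obtain the bound $f(k)\cdot 2^{n+o(n)}$ (Theorem~\ref{thm:equality}). This result, unlike the first, relies on the subexponential algorithm from~\cite{anthropic,openai}. In Section~\ref{sec:obstacles} we give two reductions which show what a further improvement of either exponent would entail, and in Section~\ref{sec:conclusion} we discuss open questions.

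Several of our tools have precedents. The sweep is a variant of the one in~\cite{el22}. Beating $2^n$ by discarding subsets in a dynamic program is an established technique, used e.g.\ for scheduling with precedence constraints~\cite{cygan} and for directed pathwidth~\cite{kitsunai}, where the relevant cuts resemble ours. The closest precedent for our count of states is Koivisto's set partitioning algorithm~\cite{koivisto}, which only visits sets containing a proportionally long prefix of a fixed ordering. There, the prefix is obtained by permuting the parts of a solution. We have no such freedom, and instead extract suitable orderings from the constraints.

\section{Preliminaries}

An {\em interval} is a set $J=[J^-,J^+]$ of reals with $J^-<J^+$. Two intervals {\em overlap} if their interiors intersect. Any two intervals are related by exactly one of Allen's thirteen {\em basic relations}, which are listed in Table~\ref{tab:relations}, and $\A$ is the set of all unions of basic relations. We identify such a union with the set of its basic relations. Logarithms are to base $2$.

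\begin{table}[h]
\caption{The basic relations between two intervals $x$ and $y$.}
\label{tab:relations}
\centering
\begin{tabular}{l|l|l}
Relation & Converse & Definition\\ \hline
$x<y$ & $y>x$ & $x^+<y^-$\\
$x\ \rel{m}\ y$ & $y\ \rel{mi}\ x$ & $x^+=y^-$\\
$x\ \rel{o}\ y$ & $y\ \rel{oi}\ x$ & $x^-<y^-<x^+<y^+$\\
$x\ \rel{s}\ y$ & $y\ \rel{si}\ x$ & $x^-=y^-$ and $x^+<y^+$\\
$x\ \rel{d}\ y$ & $y\ \rel{di}\ x$ & $y^-<x^-$ and $x^+<y^+$\\
$x\ \rel{f}\ y$ & $y\ \rel{fi}\ x$ & $y^-<x^-$ and $x^+=y^+$\\
$x=y$ & $y=x$ & $x^-=y^-$ and $x^+=y^+$
\end{tabular}
\end{table}

An instance $I=(V,C)$ of CSP$(\A)$ consists of a non-empty set $V$ of variables and a set $C$ of binary constraints with relations from $\A$. We write $\|I\|$ for its size and $I[X]$ for the instance induced by $X\subseteq V$. A {\em solution} is a map $\varphi$ from $V$ to intervals which satisfies all constraints. When $\varphi$ is clear from the context we write $x^-$ and $x^+$ for the endpoints of $\varphi(x)$, and say that two variables overlap if their intervals do. Only the order of the endpoints matters, so every solution can be {\em normalized} such that its set of endpoints is $\{1,\ldots,\ell\}$ for some $\ell\leq 2|V|$.

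A constraint between a variable and itself is either trivial or unsatisfiable, and constraints on the same pair can be intersected. After polynomial-time preprocessing we may therefore assume that the instance specifies one set $c(x,y)$ of permitted basic relations for all distinct $x,y\in V$, where $c(y,x)$ is the converse of $c(x,y)$. For an unconstrained pair this set contains all thirteen relations.

A {\em $k$-solution} is a solution in which every variable overlaps fewer than $k$ other variables.

\problembox{$k$-CSP$(\A)$}
{An instance $I=(V,C)$ of CSP$(\A)$.}
{$n=|V|$ and an integer $k\geq 1$.}
{Does $I$ have a $k$-solution?}

This follows the formal definition in~\cite{el22}. If one instead permits $k$ overlaps per variable, then $k$ should be replaced by $k+1$ below. A problem with parameters $n$ and $k$ is in $\FPE$ if it can be solved in $f(k)\cdot 2^{\Ordo(n)}\cdot\poly$ time for a computable function $f$, and in $\XE$ if it can be solved in $f(k)^n\cdot\poly$ time. Both of our algorithms use the following digraph.

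\begin{definition}
The {\em precedence digraph} $D(I)$ has vertex set $V$, and has an arc $x\to y$ between distinct variables if and only if the relation $>$ is not in $c(x,y)$.
\end{definition}

Thus, in every solution,
\begin{equation}\label{eq:arc}
x\to y \quad\text{implies}\quad x^-\leq y^+.
\end{equation}
Conversely, if the arc $x\to y$ is absent, then placing $y$ strictly before $x$ satisfies $c(x,y)$.

\begin{example}
The constraint $c(x,y)=\{<,\rel{o}\}$ gives the arc $x\to y$ only. The constraint $c(x,y)=\{\rel{m}\}$ gives arcs in both directions, and $c(x,y)=\{<,=,>\}$ gives no arc.
\end{example}

\section{Bounded Overlap in Less Than $2^n$ Time}\label{sec:main}

In Section~\ref{sec:structure} we determine what the precedence digraph tells us about a $k$-solution. In Section~\ref{sec:states} we describe solutions as sequences of steps between states, and in Section~\ref{sec:algorithm} we combine the two to show that most states can be ignored.

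\subsection{Paths in the Precedence Digraph}\label{sec:structure}

We first reduce the problem to the strongly connected case.

\begin{lemma}\label{lem:scc}
An instance $I$ has a $k$-solution if and only if $I[S]$ has a $k$-solution for every strongly connected component $S$ of $D(I)$.
\end{lemma}

\begin{proof}
A restriction of a $k$-solution is a $k$-solution. For the other direction, order the components as $S_1,\ldots,S_r$ such that no arc goes from a later component to an earlier one. Take a $k$-solution of each $I[S_i]$, and translate these such that all intervals of $S_i$ lie strictly before all intervals of $S_{i+1}$. This creates no new overlaps. If $x\in S_j$ and $y\in S_i$ with $i<j$, then the arc $x\to y$ is absent, so $c(x,y)$ is satisfied.
\end{proof}

An arc may point arbitrarily far forwards in time, but by~\eqref{eq:arc} it cannot jump backwards over a gap. This extends to paths.

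\begin{lemma}\label{lem:cover}
Let $\varphi$ be a solution and let $p_1\to\cdots\to p_r$, $r\geq 1$, be a path in $D(I)$. Every variable $x$ with $p_r^-\leq x^-$ and $x^+\leq p_1^+$ either lies on the path or overlaps a variable on the path.
\end{lemma}

\begin{proof}
Choose a point $\tau$ with $x^-<\tau<x^+$ which is not an endpoint of any variable. Since $p_r^-<\tau$ there is a least index $j$ with $p_j^-<\tau$. If $j=1$ then $\tau<x^+\leq p_j^+$. If $j>1$ then $\tau<p_{j-1}^-\leq p_j^+$ by minimality and~\eqref{eq:arc}. In both cases $\tau$ is an interior point of $\varphi(p_j)$ as well as of $\varphi(x)$.
\end{proof}

\begin{definition}
An ordering $(u_1,\ldots,u_n)$ of $V$ is an {\em out-ordering from $a$} if $u_1=a$ and every $u_i$ with $i>1$ has an arc from an earlier variable. An ordering $(v_1,\ldots,v_n)$ is an {\em in-ordering to $b$} if $v_1=b$ and every $v_i$ with $i>1$ has an arc to an earlier variable.
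\end{definition}

If $D(I)$ is strongly connected then such orderings exist for all $a,b\in V$, and breadth-first search finds them in polynomial time. The next lemma is the source of the speedup. Note that it applies to {\em any} two such orderings, so all we have to know about the solution are the variables $a$ and $b$.

\begin{lemma}\label{lem:prefix}
Let $\varphi$ be a $k$-solution, let $a$ be a variable maximizing $a^+$, and let $b$ be a variable minimizing $b^-$. Let $(u_1,\ldots,u_n)$ be an out-ordering from $a$ and $(v_1,\ldots,v_n)$ an in-ordering to $b$. For a real number $t$, put $L=\{x\mid x^+<t\}$ and $R=\{x\mid t<x^-\}$. Then
\begin{equation}\label{eq:prefix}
\{u_i\mid 1\leq i\leq |R|/k\}\subseteq R
\quad\text{and}\quad
\{v_i\mid 1\leq i\leq |L|/k\}\subseteq L.
\end{equation}
\end{lemma}

\begin{proof}
The first inclusion is trivial if $R=V$. Otherwise, let $i$ be the least index with $u_i\notin R$, and let $U=\{u_1,\ldots,u_i\}$. By the definition of an out-ordering there is a path from $a$ to $u_i$ inside $U$. Every $x\in R$ satisfies $u_i^-\leq t<x^-$ and $x^+\leq a^+$. By Lemma~\ref{lem:cover}, every member of $R\cup\{u_i\}$ therefore belongs to $U$ or overlaps a member of $U$. Each member of $U$ accounts for itself and for at most $k-1$ other variables. Hence $|R|+1\leq ki$, and $i>|R|/k$ as required.

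The second inclusion is trivial if $L=V$. Otherwise, let $i$ be the least index with $v_i\notin L$. There is a path from $v_i$ to $b$ inside $\{v_1,\ldots,v_i\}$, and every $x\in L$ satisfies $b^-\leq x^-$ and $x^+<t\leq v_i^+$. The same count gives $|L|+1\leq ki$.
\end{proof}

\subsection{States and Steps}\label{sec:states}

We now set up the sweep. As in~\cite{el22}, we remember which intervals have ended, the order in which the open intervals started, and how many overlaps they have used.

\begin{definition}\label{def:state}
A {\em state} is a tuple $(L,O,R,\preceq,h)$ where
\begin{enumerate}
\item $L$, $O$ and $R$ are disjoint sets with union $V$, and $|O|\leq k$,
\item $\preceq$ is a total preorder on $O$, and
\item $h\colon O\to\{0,\ldots,k-1\}$ satisfies $h(x)\geq h(y)$ whenever $x\preceq y$.
\end{enumerate}
The {\em initial} state has $R=V$ and the {\em final} state has $L=V$.
\end{definition}

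We write $\prec$ for the strict part of $\preceq$ and $\sim$ for its equivalence. Given an assignment of intervals to $V$ and a point $t$ which is not an endpoint, the {\em snapshot at $t$} is the tuple $(L,O,R,\preceq,h)$ where
\[L=\{x\mid x^+<t\},\qquad O=\{x\mid x^-<t<x^+\},\qquad R=\{x\mid t<x^-\},\]
where $x\preceq y$ means $x^-\leq y^-$, and where $h(x)$ is the number of variables in $L$ which overlap $x$.

Every snapshot of a $k$-solution is a state. Indeed, the members of $O$ overlap pairwise, so $|O|\leq k$, and clearly $h(x)\leq k-1$. Moreover, $z\in L$ overlaps $x\in O$ exactly when $x^-<z^+$, which gives the monotonicity of $h$.

\begin{definition}\label{def:step}
A {\em step} from a state $(L,O,R,\preceq,h)$ is a pair $(E,B)$ with $E\subseteq O$, $B\subseteq R$ and $E\cup B\neq\emptyset$. Its {\em result} is
\[(L\cup E,\ (O\setminus E)\cup B,\ R\setminus B,\ \preceq',\ h').\]
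Here, $\preceq'$ agrees with $\preceq$ on $O\setminus E$, and makes the members of $B$ equivalent to each other and strictly larger than those of $O\setminus E$. Furthermore, $h'(x)=h(x)+|E|$ for $x\in O\setminus E$, and $h'(x)=0$ for $x\in B$. The step is {\em legal} if
\begin{enumerate}
\item its result is a state,
\item $h(x)+|O|\leq k$ for every $x\in E$, and
\item for every $x\in E$ and $y\in (O\cup R)\setminus\{x\}$, the set $c(x,y)$ contains the following relation: $<$ if $y\in R\setminus B$, $\rel{m}$ if $y\in B$, and otherwise the one given by
\[
\begin{array}{l|ccc}
 & x\prec y & x\sim y & y\prec x\\ \hline
y\in O\setminus E & \rel{o} & \rel{s} & \rel{d}\\
y\in E & \rel{fi} & = & \rel{f}
\end{array}
\]
\end{enumerate}
\end{definition}

Informally, $E$ and $B$ are the variables which end and begin at the next endpoint.

\begin{lemma}\label{lem:sweep}
If a sequence of legal steps leads from the initial to the final state, then $I$ has a $k$-solution. Conversely, for every normalized $k$-solution there is such a sequence in which all states are snapshots of that solution.
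\end{lemma}

\begin{proof}
Consider an arbitrary assignment of intervals whose set of endpoints is $\{1,\ldots,\ell\}$, and put $E_i=\{x\mid x^+=i\}$ and $B_i=\{x\mid x^-=i\}$. Let $(L,O,R,\preceq,h)$ be its snapshot at $i-\frac12$. We make three observations.
\begin{enumerate}
\item[(a)] Applying the update rules of Definition~\ref{def:step} for $(E_i,B_i)$ gives the snapshot at $i+\frac12$. For $h'$ this holds since every member of $E_i$ overlaps every member of $O\setminus E_i$, while no member of $L\cup E_i$ overlaps a member of $B_i$.
\item[(b)] A variable $x\in E_i$ overlaps $h(x)$ members of $L$, all other members of $O$, and no member of $R$. It thus overlaps exactly $h(x)+|O|-1$ other variables.
\item[(c)] For $x\in E_i$ and $y\in(O\cup R)\setminus\{x\}$, the relation named in condition (3) is, by Table~\ref{tab:relations}, the one which holds between $x$ and $y$.
\end{enumerate}
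If the assignment is a $k$-solution, then its snapshots are states and (a)--(c) show that all steps $(E_i,B_i)$ are legal. This proves the second claim.

For the first claim, let $(E_1,B_1),\ldots,(E_\ell,B_\ell)$ be legal steps leading from the initial to the final state. Each variable lies in exactly one $B_i$ and in exactly one $E_j$, where $i<j$, and we assign it the interval $[i,j]$. By (a) and induction, the states in the sequence are the snapshots of this assignment. By (b) and condition (2), every variable overlaps fewer than $k$ others. Finally, take distinct $x$ and $y$, named such that $x^+\leq y^+$. In the step where $x$ ends we have $y\in O\cup R$, so $c(x,y)$ is satisfied by (c) and condition (3).
\end{proof}

\subsection{The Algorithm}\label{sec:algorithm}

We can now prove the main result.

\begin{theorem}\label{thm:main}
$k$-CSP$(\A)$ can be decided deterministically in $n^{2k}\cdot 2^{(1-1/k)n}\cdot\poly$ time, where the polynomial factor does not depend on $k$.
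\end{theorem}

\begin{proof}
The bound is non-decreasing in both $n$ and $k$. By Lemma~\ref{lem:scc} we may thus assume that $D(I)$ is strongly connected. Since every solution is an $n$-solution we may also assume that $k\leq n$. For each of the $n^2$ pairs $(a,b)\in V^2$ we do the following.
\begin{enumerate}
\item Compute an out-ordering $(u_1,\ldots,u_n)$ from $a$ and an in-ordering $(v_1,\ldots,v_n)$ to $b$. Call a state $(L,O,R,\preceq,h)$ {\em admissible} if $L$ and $R$ satisfy~\eqref{eq:prefix}.
\item Search from the initial state, following only legal steps whose results are admissible. Store the visited states in a trie, so that each one is expanded once.
\end{enumerate}
We answer `yes' if and only if some search reaches the final state.

Soundness is the first claim of Lemma~\ref{lem:sweep}. For completeness, take a normalized $k$-solution and consider an iteration where $a$ maximizes $a^+$ and $b$ minimizes $b^-$. All snapshots of the solution are then admissible by Lemma~\ref{lem:prefix}, and by the second claim of Lemma~\ref{lem:sweep} the search reaches the final state.

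For the complexity we first count the triples $(O,\preceq,h)$ with $|O|=i\leq k$. Such a triple is described by a list of the members of $O$ in an order compatible with $\preceq$, by marking which consecutive members are equivalent, and by the non-increasing sequence of values of $h$ along the list. This gives at most
\[n^i\cdot 2^i\cdot\binom{i+k-1}{i}\leq (8n)^k\]
triples. Next, fix a triple and one of the at most $n+1$ values of $|L|$. This also fixes $|R|$. Condition~\eqref{eq:prefix} now names $\lfloor|R|/k\rfloor$ variables which must be in $R$, and $\lfloor|L|/k\rfloor$ variables which must be in $L$. If these two sets intersect each other or $O$, then there is no admissible state. Otherwise, the number of variables which remain to be distributed between $L$ and $R$ is
\[|L|+|R|-\lfloor|L|/k\rfloor-\lfloor|R|/k\rfloor\leq(1-1/k)n+2.\]
Hence, each search visits at most $4(k+1)(n+1)\cdot(8n)^k\cdot 2^{(1-1/k)n}$ states.

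From a state there are at most $2^k\sum_{j\leq k}\binom nj\leq(2en/k)^k$ steps, and each is handled in polynomial time. Finally,
\[(8n)^k\cdot(2en/k)^k=n^{2k}\cdot(16e/k)^k\leq e^{16}\cdot n^{2k},\]
since $(16e/k)^k$ is largest for $k=16$. The stated bound follows.
\end{proof}

A $k$-solution can be read off from the steps of a successful search, as in the proof of Lemma~\ref{lem:sweep}. The proof also shows that $n$ may be replaced by the size of the largest strongly connected component of $D(I)$. For $k=1$ the running time is polynomial, whereas the problem is NP-hard for every fixed $k\geq 2$ (see Section~\ref{sec:obstacles}).

\section{Unlimited Equality}\label{sec:equality}

We now count overlaps between {\em distinct intervals} rather than between variables. Every $k$-solution meets this weaker requirement.

\problembox{$k$-CSP$^{=}(\A)$}
{An instance $I=(V,C)$ of CSP$(\A)$.}
{$n=|V|$ and an integer $k\geq 1$.}
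{Does $I$ have a solution $\varphi$ such that every member of the set $\varphi(V)$ overlaps fewer than $k$ other members of $\varphi(V)$?}

A direct sweep would have to distribute the variables among $L$, $R$, and up to $k$ open intervals. This gives about $(k+2)^n$ states, which is only enough for $\XE$. Our plan is to stop the sweep only at points which lie in few of the variables. Consecutive stops turn out to be close to each other, so whatever happens between them is a binary CSP over a small domain.

\subsection{Binary CSPs over Small Domains}

We use two external results. The first is the algorithm behind the refutation of the ETH, which at present is available in preprints. We quote the formulation of Koana et al.~\cite[Theorem 2.2]{kkn}.

\begin{theorem}[\cite{anthropic,openai}]\label{thm:sat}
Consider a CSP with $N\geq 2$ Boolean variables where each constraint involves at most $N^{9/10}$ variables and can be evaluated in $N^{\Ordo(1)}$ time, and where the arities of the constraints sum to $\Ordo(N)$. Its satisfiability can be decided deterministically in $2^{\Ordo(N/\sqrt{\log N})}$ time.
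\end{theorem}

The second is fast subset convolution.

\begin{theorem}[\cite{bhkk}]\label{thm:conv}
Given two families $\mathcal P$ and $\mathcal Q$ of subsets of an $n$-element set, the family $\{P\cup Q\mid P\in\mathcal P,\ Q\in\mathcal Q,\ P\cap Q=\emptyset\}$ can be computed in $2^n\cdot n^{\Ordo(1)}$ time.
\end{theorem}

Our CSPs may have quadratically many constraints. We sparsify them by the well-known method of branching on vertices of high degree, cf.~\cite{johnson,kleitman}.

\begin{lemma}\label{lem:csp}
Let $n$ be sufficiently large and let $1\leq d\leq\log n$ be an integer. A binary CSP with at most $n$ variables, each with a list of at most $d$ values, can be decided deterministically in $2^{\Ordo(dn\log\log n/(\log n)^{1/4})}$ time by using Theorem~\ref{thm:sat}.
\end{lemma}

\begin{proof}
Form a graph whose at most $dn$ vertices are the pairs of a variable and a value from its list. Join two pairs with distinct variables if they violate a constraint. The CSP is satisfiable if and only if some independent set contains a pair for every variable.

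Let $\Delta=\lceil(\log n)^{1/4}\rceil$. While the current graph has a vertex of degree at least $\Delta$, choose one and branch by deleting either the vertex or all of its neighbours. Every independent set survives in one of the branches. A path in the search tree has at most $dn$ branchings, of which at most $dn/\Delta$ are of the second kind, and the positions of the latter determine the leaf. There are thus at most $\sum_{j\leq dn/\Delta}\binom{dn}{j}\leq(e\Delta)^{dn/\Delta}$ leaves.

We discard a leaf if some variable has no pair left. Otherwise, we introduce a Boolean variable for each remaining vertex, a constraint for each edge stating that its ends are not both chosen, and a constraint for each original variable stating that one of its pairs is chosen. The arities are at most $\max\{2,d\}$ and sum to at most $dn\Delta$. After padding with unused variables to $N=dn\Delta\geq n$, Theorem~\ref{thm:sat} solves the leaf in $2^{\Ordo(dn\Delta/\sqrt{\log n})}$ time. Multiplying by the number of leaves gives the bound.
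\end{proof}

\subsection{Sweeping Between Light Points}

In the following definitions $0<\varepsilon\leq 1$ is a number to be chosen later. An interval is {\em short} if it has integer endpoints and length at most $2k$. A {\em frame} is a finite set of short intervals in which every member overlaps fewer than $k$ others. For a frame $H$ and integers $s\leq t$ we let
\[H[s,t]=\{J\in H\mid J\subseteq[s-4k,\,t+4k]\}.\]

\begin{definition}
A {\em boundary at time $t$}, where $t\in\{0,\ldots,2n+1\}$, is a tuple $(t,G,M,g)$ such that $G$ is a frame with $G=G[t,t]$, the set $M\subseteq V$ has at most $\varepsilon n$ elements, and $g\colon M\to G$ satisfies $t\in g(x)$ for all $x\in M$.
\end{definition}

\begin{definition}\label{def:link}
Let $\beta=(s,G,M,g)$ and $\beta'=(t,G',M',g')$ be boundaries with $0<t-s\leq 3k/\varepsilon$. Let $X\subseteq V\setminus(M\cup M')$ and $Y=M\cup X\cup M'$. We say that $X$ {\em links} $\beta$ to $\beta'$ if there are a frame $H$ and a map $\psi\colon Y\to H$ satisfying all constraints within $Y$ such that
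\begin{enumerate}
\item $H=H[s,t]$, $H[s,s]=G$ and $H[t,t]=G'$,
\item $\psi$ extends both $g$ and $g'$, and
\item $s<\psi(x)^-$ for all $x\in Y\setminus M$, and $\psi(x)^+<t$ for all $x\in Y\setminus M'$.
\end{enumerate}
\end{definition}

The point of this definition is that it does not mention the variables which end before time $s$. This is what allows us to use subset convolution.

\begin{theorem}\label{thm:equality}
With the algorithm of Theorem~\ref{thm:sat} as a subroutine, $k$-CSP$^{=}(\A)$ can be decided deterministically in $f(k)\cdot 2^{n+o(n)}\cdot\poly$ time, where $f$ is computable and the term $o(n)$ does not depend on $k$. In particular, the problem is in $\FPE$.
\end{theorem}

\begin{proof}
If $k>(\log n)^{1/10}$, or if $n$ is below a suitable absolute constant, then $n$ is bounded by a computable function of $k$ and we try all assignments with endpoints in $\{1,\ldots,2n\}$. Otherwise, we let
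\[\varepsilon=k/(\log n)^{1/8}\leq(\log n)^{-1/40}.\]

For every boundary $\beta$, in order of increasing time, we compute a family $\mathcal L(\beta)$ of subsets of $V$. For $\beta=(0,G,M,g)$ we let $\mathcal L(\beta)=\{\emptyset\}$ if $M=\emptyset$, and $\mathcal L(\beta)=\emptyset$ otherwise. For $\beta'=(t,G',M',g')$ with $t>0$, a set $L'$ belongs to $\mathcal L(\beta')$ if and only if
\begin{enumerate}
\item[(i)] $L'$ is the disjoint union of $L$, $X$ and $M\setminus M'$, for some boundary $\beta=(s,G,M,g)$, some $L\in\mathcal L(\beta)$, and some $X$ which links $\beta$ to $\beta'$, and
\item[(ii)] $L'\cap M'=\emptyset$, and $D(I)$ has no arc from $V\setminus(L'\cup M')$ to $L'$.
\end{enumerate}
We answer `yes' if and only if $V\in\mathcal L(\beta)$ for some $\beta$.

For soundness, assume that we answer `yes'. Unwinding (i) gives boundaries $\beta_i=(t_i,G_i,M_i,g_i)$ and sets $L_i\in\mathcal L(\beta_i)$ for $0\leq i\leq r$, where $L_0=M_0=\emptyset$ and $L_r=V$. For $1\leq i\leq r$, let $X_i$, $Y_i$, $H_i$ and $\psi_i$ witness the link from $\beta_{i-1}$ to $\beta_i$. By induction, $L_i\cup M_i=Y_1\cup\cdots\cup Y_i$. For $i<r$, conditions (i) and (ii) show that $L_i$ is disjoint from each of $M_i$, $X_{i+1}$ and $M_{i+1}$. Hence,
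\[Y_{i+1}\cap(Y_1\cup\cdots\cup Y_i)=M_i\subseteq Y_i\qquad(1\leq i<r).\]
It follows that the indices $i$ with $x\in Y_i$ are consecutive for every variable $x$. Since $\psi_i$ and $\psi_{i+1}$ both equal $g_i$ on $M_i$, the maps $\psi_i$ have a common extension $\varphi$ to $V$.

If $x$ and $y$ lie in a common $Y_i$, then $\psi_i$ satisfies $c(x,y)$. Otherwise we may assume that the last index $i$ with $x\in Y_i$ is smaller than the first index $j$ with $y\in Y_j$. Then $x\notin M_i$ and $y\notin M_{j-1}$, so Definition~\ref{def:link}(3) gives $x^+<t_i\leq t_{j-1}<y^-$. Furthermore, $x\in L_i$ and $y\notin L_i\cup M_i$. By (ii) the arc $y\to x$ is absent, and $c(x,y)$ is again satisfied.

To bound the overlaps, let $x\in Y_i$ and let $J\in\varphi(V)$ overlap $\varphi(x)$. The interval $\varphi(x)$ intersects $[t_{i-1},t_i]$, and both intervals are short, so $J\subseteq[t_{i-1}-4k,\,t_i+4k]$. We claim that $J\in H_i$. Choose $j$ with $J\in H_j$. If $j<i$, then $J\subseteq[t_{i-1}-4k,\,t_j+4k]\subseteq[t_l-4k,\,t_l+4k]$ for all $l$ with $j\leq l<i$. For each such $l$, $J\in H_l$ therefore implies $J\in G_l\subseteq H_{l+1}$, and the claim follows. The case $j>i$ is symmetric. Since $H_i$ is a frame containing $\varphi(x)$, fewer than $k$ other members of $\varphi(V)$ overlap $\varphi(x)$.

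For completeness, let $\varphi$ be a normalized solution of the required kind, and let $F=\varphi(V)$. Every integer in the interior of $J\in F$ is an endpoint of another member of $F$, which overlaps $J$. There are hence at most $2(k-1)$ such integers, and $J$ contains at most $2k$ integers in total. In particular, $F$ is a frame. For $t\in\{0,\ldots,2n+1\}$ let $M(t)=\{x\mid t\in\varphi(x)\}$ and $L(t)=\{x\mid x^+<t\}$, and call $t$ {\em light} if $|M(t)|\leq\varepsilon n$. The points $0$ and $2n+1$ are light. Since $\sum_t|M(t)|\leq 2kn$, fewer than $2k/\varepsilon$ points are not light, so consecutive light points differ by at most $2k/\varepsilon+1\leq 3k/\varepsilon$.

Each light $t$ gives a boundary $\beta(t)=(t,F[t,t],M(t),\varphi|_{M(t)})$. If $s<t$ are consecutive light points, then $X=\{x\mid s<x^-,\ x^+<t\}$ links $\beta(s)$ to $\beta(t)$, as witnessed by $F[s,t]$ and a restriction of $\varphi$. The set $L(t)$ is the disjoint union of $L(s)$, $X$ and $M(s)\setminus M(t)$, and it satisfies (ii) by~\eqref{eq:arc}. By induction $L(t)\in\mathcal L(\beta(t))$ for every light $t$. Since $L(2n+1)=V$ we answer `yes'.

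For the complexity, at most $16k^2$ short intervals are contained in $[t-4k,\,t+4k]$. The number of boundaries is therefore at most
\[(2n+2)\cdot 2^{16k^2}\cdot(e/\varepsilon)^{\varepsilon n}\cdot(16k^2)^{\varepsilon n}=2^{\Ordo(\varepsilon n\log\log n)}.\]
Next, consider testing whether a given $X$ links $\beta$ to $\beta'$. At most $d=\lfloor 22k^2/\varepsilon\rfloor$ short intervals are contained in $[s-4k,\,t+4k]$, and $d\leq 22k(\log n)^{1/8}\leq\log n$. We try all of the at most $2^d\leq n$ sets $H$ of such intervals. For each $H$ we check in polynomial time that it is a frame satisfying Definition~\ref{def:link}(1), and that $g\cup g'$ is a function which satisfies condition (3) and all constraints within $M\cup M'$. We then give each $x\in X$ the list of those $J\in H$ with $s<J^-$ and $J^+<t$ which are compatible with $g\cup g'$. What remains is a binary CSP on $X$, and Lemma~\ref{lem:csp} solves it in $2^{\Ordo(\varepsilon n\log\log n)}$ time.

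For every pair of boundaries we run this test on all sets $X$. We then apply Theorem~\ref{thm:conv} to $\mathcal L(\beta)$ and the family of all sets $X\cup(M\setminus M')$ where $X$ links $\beta$ to $\beta'$, and keep the resulting sets which satisfy (ii). The total time is $2^{n+\Ordo(\varepsilon n\log\log n)}\cdot\poly$, and $\varepsilon\log\log n\leq\log\log n/(\log n)^{1/40}$ tends to zero.
\end{proof}

\section{Obstacles to Further Improvements}\label{sec:obstacles}

The exponent $(1-1/k)n$ has a simple explanation: $n/k$ of the variables can lay out a sequence of time slots, in which the remaining variables must solve a sequencing problem. To make this precise we use the following problem, where $s\geq 1$ is fixed. For $s=1$ the congruence condition is void.

\problembox{$s$-\textsc{Timed Hamiltonian Path}}
{A digraph on $N=sq$ vertices and, for each vertex $v$, a non-empty list $\Lambda(v)\subseteq\{1,\ldots,N\}$ whose members are congruent modulo $s$.}
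{$N$.}
{Is there a Hamiltonian path $(w_1,\ldots,w_N)$ with $i\in\Lambda(w_i)$ for all $i$?}

\begin{proposition}\label{prop:reductions}
There are polynomial-time reductions
\begin{enumerate}
\item for every $k\geq 2$, from $(k-1)$-\textsc{Timed Hamiltonian Path} to $k$-CSP$(\A)$, such that $(1-1/k)n=N$, and
\item from list coloring with $N$ vertices and $q$ colors to $1$-CSP$^{=}(\A)$, such that $n=N+q$.
\end{enumerate}
\end{proposition}

\begin{proof}
Both reductions use one variable for each vertex, and {\em slots} $z_1,\ldots,z_q$ with $c(z_j,z_{j+1})=\{\rel{m}\}$. For a vertex $v$ we let $c(v,z_j)$ contain $<$ and $\rel{m}$ if $j>1$, contain $>$ and $\rel{mi}$ if $j<q$, and contain $=$ if slot $j$ is {\em allowed} for $v$. It contains nothing else. The constraints with $z_1$ and $z_q$ force $v$ to lie within $[z_1^-,z_q^+]$. It then overlaps a slot, so it equals an allowed slot. Conversely, every allowed slot satisfies these constraints.

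For (2), the allowed slots of $v$ are the colors on its list, and for every edge $uv$ we let $c(u,v)=\{<,>,\rel{m},\rel{mi}\}$. Solutions then correspond to list colorings, and distinct intervals never overlap.

For (1), let $s=k-1$, and let $\rho(v)\in\{1,\ldots,s\}$ be congruent to the members of $\Lambda(v)$. Slot $j$ is allowed for $v$ if $(j-1)s+\rho(v)\in\Lambda(v)$. For distinct vertices $u$ and $v$ we forbid the following, and permit all other relations:
\begin{itemize}
\item $u=v$, if $\rho(u)=\rho(v)$,
\item $u=v$, if $\rho(v)=\rho(u)+1$ and $(u,v)$ is not an arc of the given digraph, and
\item $u\ \rel{m}\ v$, if $\rho(u)=s$, $\rho(v)=1$ and $(u,v)$ is not an arc of the given digraph.
\end{itemize}
In a solution, give a vertex $v$ in slot $j$ the position $(j-1)s+\rho(v)\in\Lambda(v)$. By the first rule the positions are distinct, so all $N$ positions are used. By the other two rules consecutive positions are joined by arcs. Conversely, a path which respects the lists gives a solution in the same way. In every solution each variable overlaps exactly $s=k-1$ others. Finally, $n=N+q=kq$, so $(1-1/k)n=N$.
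\end{proof}

With $s=1$ and full lists, the first reduction starts from the ordinary directed Hamiltonian path problem, and all solutions of the resulting instance are $2$-solutions. Hence $k$-CSP$(\A)$ is NP-hard for every fixed $k\geq 2$.

The Held--Karp algorithm~\cite{heldkarp} solves $s$-\textsc{Timed Hamiltonian Path} in $2^N\cdot N^{\Ordo(1)}$ time, and we are not aware of an algorithm with a smaller base. By Proposition~\ref{prop:reductions}, lowering the constant $1-1/k$ in Theorem~\ref{thm:main} for some $k\geq 2$ would provide one for $s=k-1$. Similarly, a base below $2$ in Theorem~\ref{thm:equality}, even for $k=1$, would improve the base of the $2^N\cdot N^{\Ordo(1)}$ coloring algorithm~\cite{bhk} whenever there are $o(N)$ colors. Such an improvement is known for a fixed number of colors~\cite{pratt}, but we know of none for, say, $\sqrt N$ colors. These comparisons describe the current state of knowledge and are not lower bounds.

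\section{Concluding Remarks}\label{sec:conclusion}

We have lowered the base of the exponential for $k$-CSP$(\A)$ from $2$ to $2^{1-1/k}$. The overlap bound is used twice: it keeps the set of open intervals small, as in~\cite{el22}, and it makes a $1/k$ fraction of the other intervals predictable. With the help of Theorem~\ref{thm:sat} we have also seen that membership in $\FPE$ survives when arbitrarily many intervals may be equal.

\subsection*{Counting and space.}
Lemma~\ref{lem:scc} preserves the existence of solutions but not their number, so for counting we do not improve the base $2$ of~\cite{el22}. Already for $k=1$ this task includes counting the linear extensions of a partial order. Our algorithms also use exponential space. Can the bound of Theorem~\ref{thm:main} be attained in polynomial space?

\subsection*{Weaker parameters.}
The states of Section~\ref{sec:states} are easily adapted to the weaker requirement that no point is interior to more than $k$ intervals. Lemma~\ref{lem:prefix} then fails, since a single long interval may cover the whole solution. Is a base below $2$ still possible for every fixed $k$?

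\subsection*{Other calculi.}
We have not considered \textsc{partially ordered time}, the other temporal problem studied in~\cite{el22}. The argument in Section~\ref{sec:structure} depends on the fact that a connected set of intervals covers everything between its extreme points. It would be interesting to find a substitute for this property in partial orders or in spatial calculi.

\end{document}
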